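\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}

\title{Quantifier Reversal for Polynomials\\ through Dyadic Subdivision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hutter, Abadie, and B\"olcskei proved that every univariate polynomial is approximated by a single ReLU recurrent neural network (RNN), with an error that decays exponentially in the runtime. Their network is assembled from subnetworks for squaring and multiplication, which are restarted by internal clocks. We give a short, self-contained proof that needs none of these components.

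Our network stores the two interpolation weights of the input on a dyadic grid, each multiplied by a nonnegative vector of samples of the polynomial. A componentwise minimum carries this information from one grid to the next. The output at time $t$ is exactly the piecewise linear interpolant of the polynomial on $2^{t+1}$ equal intervals.

The argument also strengthens the theorem. For degree $N$, the bound on the hidden state dimension drops from $80N+11$ to $6N+7$, and the error decay improves from $4^{-t/(4\lceil\log N\rceil)}$ to $4^{-t}$.
\end{abstract}

\section{Introduction}

The universal approximation theorems \cite{cybenko,hornik} and their quantitative counterparts for deep ReLU networks \cite{yarotsky,elbrachter} allow the network to be chosen after the error tolerance. For a target function $f$ on a compact set, they assert that
\begin{equation}\label{eq:classical}
\forall \epsilon>0\ \ \exists\,\cN:\qquad \sup_x|\cN(x)-f(x)|\le\epsilon .
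\end{equation}
Hutter, Abadie, and B\"olcskei \cite{hab} proposed to choose the network first and to let only its runtime depend on the tolerance. Their framework rests on the following two definitions.

\begin{definition}[RNN \cite{elman,hab}]\label{def:rnn}
Let $\rho(y):=\max\{0,y\}$, applied to vectors entry by entry. An RNN $\cR$ with scalar input, scalar output, and hidden state dimension $m$ consists of weights $A_h\in\R^{m\times m}$, $A_x,b_h\in\R^m$, $A_o\in\R^{1\times m}$, and $b_o\in\R$. Starting from $h[-1]:=0$, it transforms a real sequence $(\xi[t])_{t\in\N_0}$ into the sequence $\cR\xi$ given by
\[
h[t]=\rho\bigl(A_hh[t-1]+A_x\xi[t]+b_h\bigr),\qquad (\cR\xi)[t]=A_oh[t]+b_o,\qquad t\in\N_0 .
\]
\end{definition}

\begin{definition}[\cite{hab}]\label{def:input}
For $x\in\R$, we write $\cD x$ for the sequence $(x,0,0,\dots)$.
\end{definition}

The network thus sees $x$ only once, and \eqref{eq:classical} is replaced by
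\begin{equation}\label{eq:reversed}
\exists\,\cR\ \ \forall\epsilon>0\ \ \exists\,t_0\ \ \forall t\ge t_0:\qquad \sup_x|(\cR\cD x)[t]-f(x)|\le\epsilon .
\end{equation}
The main theorem of \cite{hab} establishes \eqref{eq:reversed} for polynomials. We state it together with the size bound from its detailed version in \cite[Section~5]{hab}.

\begin{theorem}[\cite{hab}]\label{thm:main}
Let $N\in\N$, $D\ge1$, and $p(x)=\sum_{i=0}^Na_ix^i$ with real coefficients. There is an RNN $\cR$ of hidden state dimension at most $80N+11$ such that, for all $t\ge16\log N$,
\[
\sup_{x\in[-D,D]}|(\cR\cD x)[t]-p(x)|\le\|a\|_1\,C_1\,4^{-C_2t},
\]
where $C_1=16ND^{2N}$ and $C_2=1/(4\lceil\log N\rceil)$. For $N=1$, where $C_2$ is undefined, the error is zero.
\end{theorem}

The purpose of this paper is a simpler proof of Theorem~\ref{thm:main}. We obtain it from the sharper Theorem~\ref{thm:interp}, whose only substantial ingredient is the calculation in Lemma~\ref{lem:refine}. No result from the literature is used in the proof.

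\paragraph{Notation.} We write $\N=\{1,2,\dots\}$, $\N_0=\N\cup\{0\}$, and $\|a\|_1=\sum_{i=0}^N|a_i|$. Logarithms are to base $2$. Minima of vectors and inequalities between vectors are understood componentwise. The blocks of a triple $W=(W_0,W_1,W_2)\in(\R^{N+1})^3$ are indexed modulo $3$, so that $W_{j+3}=W_j$ for all $j\in\Z$. When a matrix acts on a triple, the triple is regarded as a column vector in $\R^{3(N+1)}$.

\subsection{Relationship to earlier constructions}

The proof in \cite{hab} starts from a recurrent version of Yarotsky's squaring network \cite{yarotsky} and derives multiplication by polarization. To compose such networks, it builds a clock that fires at powers of two and restarts the outer network on the current output of the inner one. A binary tree of compositions then yields the monomials, the errors are propagated through this tree, and a further circuit holds the output between clock pulses.

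Two later works treat general continuous functions by simulating a programmable machine inside the RNN. For polynomials on $[-1,1]$, the Turing machine construction of Abadie, Hutter, and B\"olcskei \cite{ahb} gives error $2\cdot2^{-t/(72(N+1))}$ for large $t$. The register machine of Huang, Pang, and Ye \cite[Theorem~11]{hpy} gives error $O(e^{-ct/(N+1)})$ for suitably normalized polynomials. In both cases the hidden state dimension is independent of $N$, which is not true of our network. Their exponents, however, are of order $t/N$, compared with $t/\log N$ in Theorem~\ref{thm:main}.

Several ideas used below have appeared before. Producing one dyadic interpolant per layer is Yarotsky's method for $x^2$. Subdividing a polynomial by fixed matrices is classical in geometric design \cite{lane}. Daubechies et al.\ \cite{daubechies} realized refinement iterates by ReLU networks, and had to deal with the fact that the matrix to be applied depends discontinuously on a binary digit of the input. Bolorkhuu and Gantumur \cite{loop} represent the doubling map continuously on a polygonal loop; our three scalar weights move on such a loop, namely the boundary of a triangle. Closest to our construction is the work of Gantumur, who switches between two overlapping charts in \cite{atlas} and stores translates by their cosets modulo a sublattice in \cite{period}. Our indexing modulo $3$ is an instance of the latter device. The results in \cite{daubechies,loop,atlas,period} provide a feed-forward network for each prescribed number of refinement steps.

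\paragraph{Conceptual remark.}
The step that is, to our knowledge, new in this setting is to store each interpolation weight already multiplied by a nonnegative vector of samples, and to exploit the identity
\begin{equation}\label{eq:homog}
\min\{\alpha v,\beta v\}=\min\{\alpha,\beta\}\,v,\qquad \alpha,\beta\in\R,\quad v\ge0 .
\end{equation}
The right-hand side is a product of two quantities that depend on the input, yet the left-hand side is computed exactly by one ReLU layer from $\alpha v$ and $\beta v$. The network therefore never has to approximate a product or extract a digit, and no intermediate error arises that would call for a restart.

\section{Sampling a polynomial on dyadic grids}

From now on, $N$, $D$, and $p$ are fixed as in Theorem~\ref{thm:main}. For $t\in\N_0$ and $n\in\Z$, set
\[
\delta_t:=2^{1-t}D,\qquad x_{t,n}:=-D+n\delta_t .
\]
The points $x_{t,0},\dots,x_{t,2^t}$ divide $[-D,D]$ into $2^t$ equal intervals. Let $I_t$ be the piecewise linear interpolant of $p$ at these points. With $B:=\max_{|y|\le5D}|p(y)|$, we attach to each grid point the sample vector
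\[
v_{t,n}:=\Bigl(p\bigl(x_{t,n}+\tfrac iN\delta_t\bigr)+B\Bigr)_{i=0}^N\in\R^{N+1}.
\]
Two fixed matrices suffice to move between these vectors. This is the only point at which the construction requires $p$ to be a polynomial.

\begin{lemma}\label{lem:samples}
There are matrices $H,S\in\R^{(N+1)\times(N+1)}$, depending only on $N$ and with $S$ invertible, such that
\[
Hv_{t,n}=v_{t+1,2n}\quad\text{and}\quad Sv_{t,n}=v_{t,n+1},\qquad\text{for all } t\in\N_0,\ n\in\Z .
\]
Moreover, $v_{t,n}\ge0$ whenever $-1\le n\le2^t+1$.
\end{lemma}

\begin{proof}
The map $q\mapsto(q(i/N))_{i=0}^N$ is a linear isomorphism from the polynomials of degree at most $N$ onto $\R^{N+1}$. In these coordinates, let $H$ be the matrix of $q\mapsto q(\cdot/2)$ and let $S$ be the matrix of the invertible map $q\mapsto q(\cdot+1)$. The vector $v_{t,n}$ represents the polynomial
\[
q_{t,n}(s):=p\bigl(-D+(n+s)\delta_t\bigr)+B .
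\]
As $q_{t,n}(s/2)=q_{t+1,2n}(s)$ and $q_{t,n}(s+1)=q_{t,n+1}(s)$, both identities follow. If $-1\le n\le2^t+1$, then all sample points lie in $[-D-\delta_t,D+2\delta_t]\subseteq[-3D,5D]$, where $p+B\ge0$.
\end{proof}

We next specify the information that the network maintains.

\begin{definition}\label{def:encode}
A triple $W\in(\R^{N+1})^3$ \emph{encodes $x$ at level $t$} if there are $n\in\{0,\dots,2^t-1\}$ and $\alpha,\beta\ge0$ with $\alpha+\beta=1$ such that
\[
x=\alpha x_{t,n}+\beta x_{t,n+1}\qquad\text{and}\qquad (W_n,W_{n+1},W_{n+2})=(\alpha v_{t,n},\ \beta v_{t,n+1},\ 0).
\]
\end{definition}

Let $L\in\R^{1\times3(N+1)}$ be the row vector that adds up the entries with index $i=0$ of the three blocks. If $W$ encodes $x$ at level $t$, then Lemma~\ref{lem:samples} and Definition~\ref{def:encode} give
\begin{equation}\label{eq:readout}
W\ge0\qquad\text{and}\qquad LW-B=\alpha p(x_{t,n})+\beta p(x_{t,n+1})=I_t(x).
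\end{equation}

\section{Grid refinement through componentwise minima}

Think of $\alpha$ and $\beta$ as masses at the endpoints of a grid interval, with barycenter $x$. Remove the mass $\mu=\min\{\alpha,\beta\}$ from each endpoint and place $2\mu$ at the midpoint. The barycenter stays at $x$ and at least one endpoint is emptied, so the new masses are the interpolation weights of $x$ on the next grid. The following map performs this transfer without knowing which block belongs to which endpoint.

\begin{definition}\label{def:phi}
For $W\in(\R^{N+1})^3$, define the triples $V$, $M$, and $\Phi(W)$ by
\begin{align}
V_j&:=HW_{2j},\label{eq:V}\\
M_j&:=\min\{SV_{j-1},\,S^{-1}V_{j+1}\},\label{eq:M}\\
\Phi(W)_j&:=V_j+2M_j-SM_{j-1}-S^{-1}M_{j+1}.\label{eq:Phi}
\end{align}
\end{definition}

Here \eqref{eq:V} relabels the grid points for the finer grid, \eqref{eq:M} finds the mass to be moved, and \eqref{eq:Phi} moves it. The empty third block ensures that only one of the three minima can be nonzero.

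\begin{lemma}\label{lem:refine}
If $W$ encodes $x$ at level $t$, then $\Phi(W)$ encodes $x$ at level $t+1$.
\end{lemma}

\begin{proof}
Take $n,\alpha,\beta$ from Definition~\ref{def:encode}. Set $k:=2n$ and $\mu:=\min\{\alpha,\beta\}$, and abbreviate $v_j:=v_{t+1,j}$. The subscripts of $v_j$ are integers and are not reduced modulo $3$. Since $2k\equiv n$, $2(k+1)\equiv n+2$, and $2(k+2)\equiv n+1$ modulo $3$, Lemma~\ref{lem:samples} yields
\[
(V_k,V_{k+1},V_{k+2})=(\alpha v_k,\ 0,\ \beta v_{k+2}).
\]
As $0\le k\le2^{t+1}-2$, the same lemma shows that $v_{k-1}$, $v_{k+1}$, and $v_{k+3}$ are nonnegative. Using $V_{k-1}=V_{k+2}$, $V_{k+3}=V_k$, and \eqref{eq:homog}, we obtain
\begin{align*}
M_k&=\min\{\beta v_{k+3},\,0\}=0,\\
M_{k+1}&=\min\{\alpha v_{k+1},\,\beta v_{k+1}\}=\mu v_{k+1},\\
M_{k+2}&=\min\{0,\,\alpha v_{k-1}\}=0 .
\end{align*}
Substitution into \eqref{eq:Phi} gives
\[
\bigl(\Phi(W)_k,\Phi(W)_{k+1},\Phi(W)_{k+2}\bigr)=\bigl((\alpha-\mu)v_k,\ 2\mu v_{k+1},\ (\beta-\mu)v_{k+2}\bigr).
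\]
The three coefficients are nonnegative and sum to $1$. Since $x_{t+1,k+1}$ is the midpoint of $x_{t+1,k}=x_{t,n}$ and $x_{t+1,k+2}=x_{t,n+1}$, we also have
\[
(\alpha-\mu)x_{t+1,k}+2\mu x_{t+1,k+1}+(\beta-\mu)x_{t+1,k+2}=\alpha x_{t,n}+\beta x_{t,n+1}=x .
\]
If $\mu=\beta$, the last coefficient vanishes, and Definition~\ref{def:encode} holds at level $t+1$ with index $k$. Otherwise $\mu=\alpha$, so that $\Phi(W)_{k+3}=\Phi(W)_k=0$, and it holds with index $k+1$.
\end{proof}

On nonnegative triples, $\Phi$ is realized by a single ReLU layer.

\begin{lemma}\label{lem:layer}
There are matrices $K\in\R^{6(N+1)\times3(N+1)}$ and $F\in\R^{3(N+1)\times6(N+1)}$, depending only on $N$, such that $\Phi(W)=F\rho(KW)$ for all $W\ge0$.
\end{lemma}

\begin{proof}
Define the triple $Z$ by $Z_j:=SV_{j-1}-S^{-1}V_{j+1}$. It depends linearly on $W$, so there is a matrix $K$ with $KW=(W,Z)$. The identity $\min\{y,z\}=y-\rho(y-z)$ gives $M_j=SV_{j-1}-\rho(Z_j)$. Hence, by \eqref{eq:V} and \eqref{eq:Phi}, $\Phi(W)$ is a linear function of the pair $(W,\rho(Z))$; let $F$ be its matrix. For $W\ge0$, this pair equals $\rho(KW)$.
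\end{proof}

\section{Approximation of polynomials}

It remains to iterate $\Phi$ inside an RNN. Definition~\ref{def:rnn} applies the same bias at every time step, whereas we need a bias only at $t=0$. As in \cite[Section~2]{hpy}, one additional neuron with constant value $1$ cancels it afterwards.

\begin{theorem}\label{thm:interp}
Let $N\in\N$, $D\ge1$, and $p(x)=\sum_{i=0}^Na_ix^i$ with real coefficients. There is an RNN $\cR$ of hidden state dimension $6N+7$ such that, for all $x\in[-D,D]$ and all $t\in\N_0$,
\[
(\cR\cD x)[t]=I_{t+1}(x)
\]
and
\begin{equation}\label{eq:error}
|(\cR\cD x)[t]-p(x)|\le\frac{D^2}{8}\max_{|y|\le D}|p''(y)|\;4^{-t}\le\frac{N(N-1)}8\,\|a\|_1D^N\,4^{-t}.
\end{equation}
\end{theorem}

\begin{proof}
For $x\in[-D,D]$, the triple
\[
W[0]:=\Bigl(\frac{D-x}{2D}\,v_{0,0},\ \frac{D+x}{2D}\,v_{0,1},\ 0\Bigr)
\]
encodes $x$ at level $0$. It has the form $W[0]=xu+w$ with vectors $u,w$ that do not depend on $x$. Set $W[t+1]:=\Phi(W[t])$. By Lemma~\ref{lem:refine}, $W[t]$ encodes $x$ at level $t$ for every $t\in\N_0$. In particular $W[t]\ge0$, and Lemma~\ref{lem:layer} gives
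\begin{equation}\label{eq:orbit}
W[t+1]=F\rho(KW[t]).
\end{equation}
Let $\cR$ be the RNN of hidden state dimension $6(N+1)+1$ with weights
\begin{gather*}
A_h=\begin{pmatrix}KF&-Kw\\0&0\end{pmatrix},\qquad
A_x=\begin{pmatrix}Ku\\0\end{pmatrix},\qquad
b_h=\begin{pmatrix}Kw\\1\end{pmatrix},\\
A_o=\begin{pmatrix}LF&0\end{pmatrix},\qquad b_o=-B .
\end{gather*}
We claim that its hidden state on input $\cD x$ is
\[
h[t]=\begin{pmatrix}\rho(KW[t])\\1\end{pmatrix},\qquad t\in\N_0 .
\]
For $t=0$, this follows from $h[0]=\rho(A_xx+b_h)$ and $W[0]=xu+w$. If it holds for $t$, then by \eqref{eq:orbit},
\[
h[t+1]=\rho\begin{pmatrix}KF\rho(KW[t])-Kw+Kw\\1\end{pmatrix}=\begin{pmatrix}\rho(KW[t+1])\\1\end{pmatrix},
\]
which proves the claim. Now \eqref{eq:orbit} and \eqref{eq:readout} give
\[
(\cR\cD x)[t]=LW[t+1]-B=I_{t+1}(x).
\]

The first inequality in \eqref{eq:error} is the usual estimate for linear interpolation. Indeed, with $\delta:=\delta_{t+1}=2^{-t}D$ and the weights $\alpha,\beta$ of $x$ at level $t+1$, we have $I_{t+1}(x)=\alpha p(x-\beta\delta)+\beta p(x+\alpha\delta)$. In the Taylor expansions at $x$, the linear terms cancel, so that
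\[
|I_{t+1}(x)-p(x)|\le\frac{(\alpha\beta^2+\beta\alpha^2)\delta^2}{2}\max_{|y|\le D}|p''(y)|\le\frac{\delta^2}8\max_{|y|\le D}|p''(y)| ,
\]
where we used $\alpha\beta^2+\beta\alpha^2=\alpha\beta\le1/4$. The second inequality follows, since $D\ge1$, from
\[
D^2\max_{|y|\le D}|p''(y)|\le\sum_{i=2}^Ni(i-1)|a_i|D^i\le N(N-1)\|a\|_1D^N .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the RNN from Theorem~\ref{thm:interp} and note that $6N+7\le80N+11$. For $N=1$, the error in \eqref{eq:error} is zero. For $N\ge2$ and $t\ge16\log N$, we have $C_2\le1/4$ and $2^{-t}\le N^{-16}$, whence $4^{-t}=2^{-t}4^{-t/2}\le N^{-16}4^{-C_2t}$. The right-hand side of \eqref{eq:error} is therefore at most $\|a\|_1D^N4^{-C_2t}\le\|a\|_1C_14^{-C_2t}$.
\end{proof}

\section{Conclusion and Outlook}

Quantifier reversal for polynomials follows from iterating the single subdivision rule \eqref{eq:V}--\eqref{eq:Phi}. The resulting RNN halves the mesh at every time step, whatever the degree. For $p(x)=x^2$, the bound \eqref{eq:error} reads $D^24^{-t}/4$ and coincides with the bound for the squaring network in \cite{hab}. The rate obtained there for this one polynomial thus extends to all of them.

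Like Theorem~\ref{thm:main}, our result assumes exact arithmetic and places no bound on the magnitude of the weights. The matrix $S$ extrapolates from equispaced samples, and its largest entries grow exponentially with $N$. We have not studied whether a better choice of coordinates leads to a version that tolerates rounding. We also leave open the smallest hidden state dimension with which the rate $4^{-t}$ can be attained for all polynomials of degree $N$.

\end{document}
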